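\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bPr}{\mathsf{Pr}}
\newcommand{\vl}{\boldsymbol{\gamma}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\suc}{1_{\rm suc}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The component complexity of LP decoding near capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how complex the component codes of a Linear Programming (LP)
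decoder must be if it decodes a binary linear code of length
$n\geq\eps^{-2}$ at rate within $\eps$ of capacity. Suppose that the LP is
built from trellises with at most $2^\nu$ states, which share only
transmitted bits, and that each bit lies in at most $D$ trellises. On the
Gaussian channel, we prove that $\eps=\Omega(D^{-8}\nu^{-4})$. Thus,
whatever the interleaver, LP decoding of a systematic turbo code needs
$\exp(\Omega(\eps^{-1/4}))$ states. We also study the LP which merges every
set of $t$ parity checks, including all redundant ones. On each
binary-input Memoryless, Symmetric and LLR-Bounded (MSB) channel of
positive capacity, we show that its smallest gap to capacity over all linear
codes lies between $\Omega((t\log t)^{-3})$ and $O(\sqrt{(\log t)/t})$. On
the Gaussian channel, the same holds with lower bound $t^{-3-o(1)}$.
\end{abstract}

\section{Introduction}

An LP decoder describes a code as an intersection of simple component
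codes, and optimizes over the intersection of their convex hulls. The
components were trellises in the work of Feldman and Karger on turbo-like
codes~\cite{FK04}, and single parity checks in~\cite{FWK05}. Feldman and
Stein~\cite{FS05} showed that LP decoding achieves capacity. In their codes,
however, the local codes are themselves good codes for the channel, and the LP
lists all local codewords. Iterative decoders do not pay this price.
Belief propagation approaches capacity using only parity
checks~\cite{KRU13}, and polar codes are decoded in time polynomial in the
inverse of the gap to capacity~\cite{GX15}. Can an LP decoder also approach
capacity by combining simple components?

One natural attempt is to add redundant parity checks. Bazzi and
Audah~\cite{BA15} proved that these do not change the threshold, on the Binary
Symmetric Channel (BSC), of bounded-degree Tanner graphs which are rigid and
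asymptotically strong. Bazzi and Abou-Faycal~\cite{BAF15} carried this result
over to discrete MSB channels by generalizing the LP excess lemma
of~\cite{BGU14}. These theorems concern a class of graphs, and \cite{BA15}
proposed studying the limits of LP decoding with all redundant checks in
general. Another way to tighten the LP is to merge several checks into one
component~\cite{BG11}.

This paper gives two lower bounds, neither of which assumes girth, expansion
or randomness.
\begin{itemize}
\item On the Gaussian channel, trellis components which share only
transmitted bits, with a bounded number of components per bit, need
$\exp(\Omega(\eps^{-1/4}))$ states to reach gap $\eps$
(Theorem~\ref{th:trellis}). This bounds the size of LPs whose variables are
flows on trellis edges.
\item On MSB and Gaussian channels, merging all sets of $t$ checks of the dual
code leaves a gap of $t^{-\Theta(1)}$ for the best linear codes
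(Theorem~\ref{th:merge}). Here the number of components is unrestricted.
\end{itemize}

The closest earlier bounds known to us are the following. Vontobel and
Koetter~\cite{VK06} bound the LP threshold of a parity-check matrix in terms of
its row weight. The bound of Sason and Urbanke~\cite{SU03} applies to all
decoders, but forces only a parity-check density of order $\log(1/\eps)$. The
lift-and-project lower bounds of Ghazi and Lee~\cite{GL14} concern random LDPC
codes. Pelleriti and Pokutta~\cite{PP26} bound the size of arbitrary linear
formulations under a bounded-independence hypothesis, which a code with short
parity checks does not satisfy.

Sections~\ref{sc:chmod} and~\ref{sc:lpdec} fix the model.
Section~\ref{sc:trellis} treats trellises and Section~\ref{sc:merge} treats
merged redundant checks.

\subsection{Channel model}\label{sc:chmod}

We specify a binary-input memoryless symmetric channel by the distribution
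$\mu$ of its Log-Likelihood-Ratio (LLR) $\gamma$ given input $0$. We assume
that $\gamma$ is finite and not identically zero. Symmetry means that
\begin{equation}\label{eq:sym}
\E\,\phi(-\gamma)=\E\, e^{-\gamma}\phi(\gamma)
\end{equation}
for all $\phi$ for which the expectations exist. The channel is {\em MSB} if
$\gamma$ is bounded; the BSC is an example. The {\em Gaussian channel} with
Signal-to-Noise Ratio (SNR) $s>0$ maps a bit $x$ to $\sqrt{s}(-1)^x+Z$, where
$Z$ is standard Gaussian. Information and rates are measured in nats, so the
capacity is
$$C=\ln 2-\E\ln(1+e^{-\gamma}).$$

{\bf Notations.} Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only
on the channel. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for
the Frobenius norm, and $\circ$ for the coordinatewise product. A vector
indexed by a subset of the coordinates is extended by zeros. For
$P\subset[0,1]^n$, we denote by $\bar P\subset[-1,1]^n$ its image under
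$x\mapsto\vone-2x$.

\subsection{LP decoding}\label{sc:lpdec}

Let $Q\subset\F_2^n$ be a linear code. An {\em LP relaxation} of $Q$ is a
polytope $P$ with $Q\subset P\subset[0,1]^n$ which is invariant under
$x\mapsto(|x_i-c_i|)_i$ for each $c\in Q$. The decoder minimizes over $P$ the
inner product with the received LLR vector. It {\em succeeds} if the
transmitted codeword is the only minimizer. By invariance, the success
probability is the same for all codewords. It equals the probability, over
$\vl\sim\mu^n$, that $\ip{\vl}{x}>0$ for all nonzero $x\in P$.

We call $(Q,P)$ {\em $\eps$-good} if $Q$ has rate at least $C-\eps$, its length
satisfies $n\geq\eps^{-2}$, and the success probability is at least $1/2$.

Throughout, $X$ is uniform on $\bar Q\subset\{\pm1\}^n$. If $Y$ is the result
of sending $X$ over a memoryless channel, the {\em deficit} of $Q$ on that
channel is $n$ times its capacity minus $I(X;Y)$. Deficits are nonnegative.

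\begin{lemma}\label{lm:deficit}
If $(Q,P)$ is $\eps$-good on an MSB or Gaussian channel, then the deficit of
$Q$ on that channel is $O(\eps n)$.
\end{lemma}

\begin{proof}
The negative logarithm of the posterior probability of the transmitted word
is distributed as $F(\vl)=\ln\sum_{x\in Q}e^{-\ip{\vl}{x}}$. Any decoder outputs
a word which is correct and has posterior probability below $1/4$ with
probability at most $1/4$. Hence $\bPr[F\leq\ln4]\geq1/4$.

The function $F$ is $1$-Lipschitz in each coordinate, so
$\Var F\leq n\Var\gamma$ by the Efron--Stein inequality. Chebyshev's inequality
gives $H(X|Y)=\E F=O(\sqrt n)$. The deficit is therefore at most
$\eps n+O(\sqrt n)=O(\eps n)$.
\end{proof}

We will use two identities for an observation $\sqrt sX+Z$ of a vector $X$ with
finite support, where $Z$ is an independent standard Gaussian vector. If
$\Sigma$ is the posterior covariance matrix of $X$, then~\cite{GSV05,PaP09}
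\begin{equation}\label{eq:immse}
\frac{d}{ds}I(X;\sqrt sX+Z)=\frac12\E\tr\Sigma,\qquad
\frac{d}{ds}\E\tr\Sigma=-\E\tr\Sigma^2 .
\end{equation}
We will also use Gaussian integration by parts:
$\E\, Z_i\phi(Z)=\E\,\partial_i\phi(Z)$ for Lipschitz $\phi$.

\section{Trellis components on the Gaussian channel}\label{sc:trellis}

A {\em trellis} on an ordered set $A$ of coordinates is a layered directed
graph with one source, one sink, and one layer of edges for each coordinate in
$A$. Each edge is labeled by a bit, and the vertices are called {\em states}.
The trellis represents the set of labels of its source-to-sink paths.

\begin{definition}[Trellis relaxation]
Let $D,\nu\geq1$. Let $A_1,A_2,\ldots$ be sets of coordinates, each with its own
order, such that every coordinate lies in at least one and at most $D$ of them.
Let $Q_j\subset\F_2^{A_j}$ be a linear code represented by a trellis with at
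most $2^\nu$ states per layer. We call
$$P=\{x\in\R^n: x_{A_j}\in\conv(Q_j)\mbox{ for all }j\}$$
a $(D,\nu)$-trellis relaxation of the code
$Q=\{x\in\F_2^n:x_{A_j}\in Q_j\mbox{ for all }j\}$.
\end{definition}

Optimizing over $P$ amounts to sending a unit flow through each trellis and
requiring the flows to agree on shared bits, as in~\cite{FK04}. A systematic
turbo code with two constituent encoders has $D=2$. Product codes and Tanner
codes are also covered, with $D$ the maximum variable degree.

\begin{theorem}\label{th:trellis}
{\em (Trading trellis size with gap to capacity)} Fix a Gaussian channel with
SNR $s_0>0$. There is a constant $c>0$, depending only on $s_0$, such that if
$P$ is a $(D,\nu)$-trellis relaxation of $Q$ and $(Q,P)$ is $\eps$-good, then
$$\eps\geq\frac{c}{D^8\nu^4}.$$
\end{theorem}

In particular, for fixed $D$, some trellis has $\exp(\Omega(\eps^{-1/4}))$
states. Trellises of size polynomial in $n$ then leave a gap of
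$\Omega(1/\log^4n)$ for large $n$.

The proof constructs a pseudocodeword. We start at the posterior mean of the
transmitted word on a slightly noisier channel, and cut the trellises into
segments. Reweighting the paths inside a segment is allowed as long as the law
of its two end states is preserved. Near capacity, the posterior fluctuates in
most directions, and the end states explain little of this fluctuation. This
leaves enough freedom to move all the trellises consistently, in a direction
correlated with fresh Gaussian noise. Noise of variance $\theta$ then improves
the LP objective by order $\sqrt\theta\,n$, whereas successful decoding permits
only order $\theta n$.

Given an integer $\ell$, cut trellis $j$ into $\lceil|A_j|/\ell\rceil$
consecutive {\em segments} of at most $\ell$ edge layers. For each
$c\in\bar Q$, fix a path representing it in each trellis. For segment $k$, let
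$I_k$ be its set of coordinates, and let $K_k(c)$ be the pair of states in which
the path of $c$ enters and leaves it. Then $K_k$ takes at most $4^\nu$ values.
It is constant if the segment is a whole trellis, and there are at most
$2Dn/\ell$ other segments.

We need three lemmas. The first adapts the constrained random walk used by
Lovett and Meka~\cite{LM15} in discrepancy theory.

\begin{lemma}\label{lm:walk}
Let $\pi$ be a distribution on $\bar Q$ with mean $m$, and let $\kappa>0$. Put
$$x_k(c)=c_{I_k}-\E_\pi[c_{I_k}\,|\,K_k],\qquad M_k^0=\E_\pi\, x_kx_k^{\top},
\qquad T=\frac{\kappa^3}{64D\ell}.$$
Let $N$ be the total number of eigenvalues smaller than $2\kappa$ of the
$I_k\times I_k$ matrices $M_k^0$. Then there are jointly distributed random
vectors $g$ and $v$ in $\R^n$, with $g$ standard Gaussian, such that
$$m+v/2\in\bar P,\qquad \E v=\vzero,\qquad \E\ip gv\geq\sqrt T\,(3n/4-N).$$
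\end{lemma}

Let $Y_s=\sqrt sX+Z$. Let $m$ and $\Sigma$ be the mean and covariance of $X$
given $Y_s$. Their counterparts for uncoded transmission are
$u_i=\tanh(\sqrt s\,Y_{s,i})$ and $d_i=1-u_i^2$.

Part (a) of the next lemma is a covariance version of the known fact that good
codes give almost no extrinsic information at rates above
capacity~\cite{PSS07}. Part (b) is in the spirit of the finite-size scaling
bound of Chayes, Chayes, Fisher and Spencer~\cite{CCFS86}.

\begin{lemma}\label{lm:cov}
{\em (a)} If $(Q,P)$ is $\eps$-good and $0<\theta\leq s_0/4$, then for some
$s\in[s_0-2\theta,s_0]$,
$$\E\|\Sigma-\diag(d)\|_F^2=O(\eps/\theta^2+\theta)\,n.$$
{\em (b)} Let $s>0$, let $I$ be a fixed set of coordinates, and let $K$ be a
function of $X$ with at most $4^\nu$ values. Then
$$\E\,\big\|\E[X_I|Y_s,K]-\E[X_I|Y_s]\big\|^2\leq3\nu\sqrt{|I|/s}.$$
\end{lemma}

The last lemma uses the observation behind the Gaussian LP excess lemma
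of~\cite{BAF15}: changing the SNR amounts to shifting the received vector
along the transmitted word. Let $V(y)=\max_{z\in\bar P}\ip yz$.

\begin{lemma}\label{lm:value}
If $(Q,P)$ is $\eps$-good and $0<s\leq s_0$, then
$$\E\,[V(Y_s)-\ip{Y_s}{X}]\leq2(\sqrt{s_0}-\sqrt s)\,n+\sqrt{8n}.$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:trellis}]
Set
$$\kappa=\tfrac14\exp\big(-2s_0-2\sqrt{2s_0\ln(12D)}\big),\qquad
\ell=\big\lceil 2(36D\nu/\kappa)^2/s_0\big\rceil .$$
For $s\leq s_0$ we have $d_i\geq\exp(-2s_0-2\sqrt{s_0}|Z_i|)$, so
$\bPr[d_i<4\kappa]\leq1/(6D)$.

Take $T$ as in Lemma~\ref{lm:walk} and $\theta=c_1T$. Suppose that
\begin{equation}\label{eq:suppose}
\eps\leq c_1\kappa^2\theta^2/D,
\end{equation}
where $c_1>0$ is a sufficiently small constant depending on $s_0$. We derive a
contradiction.

Choose $s$ by Lemma~\ref{lm:cov}(a), and let $\pi$ be the posterior law of $X$
given $Y_s$. By the law of total covariance,
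$$M_k^0=\diag(d_{I_k})+E_k-\Gamma_k.$$
Here $E_k$ is the $I_k\times I_k$ submatrix of $\Sigma-\diag(d)$, and $\Gamma_k$
is the covariance under $\pi$ of $\E_\pi[c_{I_k}|K_k]$. By the min-max
principle, the number of eigenvalues of $M_k^0$ below $2\kappa$ is at most
$$|\{i\in I_k:d_i<4\kappa\}|+\|E_k\|_F^2/\kappa^2+\tr\Gamma_k/\kappa .$$
Each coordinate, and each pair of coordinates, lies in at most $D$ segments.
Summing over $k$ and applying both parts of Lemma~\ref{lm:cov}, we get
$$\E N\leq\frac n6+\frac{D}{\kappa^2}\,O(\eps/\theta^2+\theta)\,n
+\frac{2Dn}{\ell}\cdot\frac{3\nu}{\kappa}\sqrt{\frac{\ell}{s}}\leq\frac n2 .$$
Indeed, the middle term is $O(c_1n)$, and the last is at most $n/6$ because
$s\geq s_0/2$.

Apply Lemma~\ref{lm:walk} given $Y_s$, using fresh randomness. Then $g$ is
independent of $(X,Y_s)$, so
$$Y'=\sqrt{1-\theta}\,Y_s+\sqrt\theta\,g$$
is an output of the Gaussian channel with input $X$ and SNR $s(1-\theta)$. We
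have $\E\ip{Y'}m=\E\ip{Y'}X$ and $\E\ip{Y_s}v=0$. Since $m+v/2\in\bar P$,
$$\E\,[V(Y')-\ip{Y'}X]\geq\tfrac12\sqrt\theta\;\E\ip gv\geq\tfrac18\sqrt{\theta T}\,n
=\frac{\theta n}{8\sqrt{c_1}} .$$
By Lemma~\ref{lm:value} and $\sqrt n\leq\eps n\leq\theta n$, the left side is
$O(\theta n)$. This is impossible for small $c_1$.

Thus (\ref{eq:suppose}) fails. As $T=\Omega(\kappa^5D^{-3}\nu^{-2})$, we obtain
$\eps=\Omega(\kappa^{12}D^{-7}\nu^{-4})$. Finally, $\kappa^{12}=\Omega(1/D)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:walk}]
Let $W$ be a standard Brownian motion in $\R^n$, run up to time $T$. We maintain
a vector $v$ and a number $\phi_k(c)\in[-1,1]$ for each segment $k$ and each
$c\in\bar Q$. All are initially zero. Call $(k,c)$ {\em active} while
$|\phi_k(c)|<1$.

At each time, put
$$M_k=\E_\pi\big[1_{(k,c)\ {\rm active}}\;x_k(c)x_k(c)^\top\big].$$
Let $U_k\subset\R^{I_k}$ be spanned by the eigenvectors of $M_k$ with eigenvalue
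below $\kappa$. Let $\Pi$ be the orthogonal projection onto
$(\sum_kU_k)^\perp$. Writing $M_k^+$ for the pseudoinverse, let
$$dv=\Pi\,dW,\qquad d\phi_k(c)=\ip{\Pi M_k^+x_k(c)}{dW}\quad\mbox{for active }(k,c).$$
Inactive values stay fixed. The coefficients change only when one of finitely
many pairs becomes inactive, so the process is well defined.

The restriction to $I_k$ of any vector in the range of $\Pi$ is orthogonal to
$U_k$, and hence lies in the range of $M_k$. Therefore
$d\,\E_\pi[\phi_kx_k]=M_kM_k^+\Pi\,dW=dv_{I_k}$. So at all times
\begin{equation}\label{eq:consistent}
\E_\pi[\phi_kx_k]=v_{I_k}\quad\mbox{for all }k.
\end{equation}

We first check that $m+v/2\in\bar P$. Fix a trellis, draw $c\sim\pi$, and record
the states of its path at the cuts. For each segment $k$ of this trellis,
independently draw a word from $\pi$ conditioned on the recorded value of $K_k$
and reweighted by
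$$1+\tfrac12\big(\phi_k-\E_\pi[\phi_k|K_k]\big).$$
This weight is nonnegative and has conditional mean one. The corresponding
pieces of paths agree at the cuts, so together they form a source-to-sink path.
The expected $\pm1$ label of this path on $I_k$ is
$m_{I_k}+\frac12\E_\pi[\phi_kx_k]$. By (\ref{eq:consistent}), this equals
$(m+v/2)_{I_k}$. Since this works for every trellis, $m+v/2\in\bar P$.

Next we bound the rank of $\Pi$ from below. Since $\Pi$ annihilates $U_k$,
$$\|\Pi M_k^+x_k(c)\|\leq\|x_k(c)\|/\kappa\leq2\sqrt\ell/\kappa.$$
Thus $\E\,\phi_k(c)^2\leq4\ell T/\kappa^2$ at all times, and this also bounds the
probability that $(k,c)$ is inactive. The matrix $M_k^0-M_k$ is positive
semidefinite, and its expected trace is at most
$4|I_k|\cdot4\ell T/\kappa^2$. By the min-max principle and
$\sum_k|I_k|\leq Dn$,
$$\E\sum_k\dim U_k\leq N+\frac1\kappa\sum_k\E\tr(M_k^0-M_k)
\leq N+\frac{16Dn\ell T}{\kappa^3}=N+\frac n4 .$$

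Take $v$ at time $T$ and $g=W_T/\sqrt T$. Then $\E v=\vzero$, and the It\^o
isometry gives
$$\E\ip gv=\frac1{\sqrt T}\int_0^T\E\tr\Pi\;dt\geq\sqrt T\,(3n/4-N).$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:cov}]
(a) Let $\Delta(s)$ be the deficit at SNR $s$. By symmetry, $\E(X_i-u_i)^2$ and
$\E d_i^2$ have the same values as for uncoded transmission. Also,
$$\E(X_i-u_i)^2=\E(X_i-m_i)^2+\E(m_i-u_i)^2.$$
Applying (\ref{eq:immse}) to both coded and uncoded inputs gives
\begin{equation}\label{eq:derivs}
\Delta'(s)=\tfrac12\E\|m-u\|^2\geq0,\qquad
\Delta''(s)=\tfrac12\E\big[\tr\Sigma^2-\|d\|^2\big].
\end{equation}
Since $\Sigma_{ii}=1-m_i^2$, we have $|d_i-\Sigma_{ii}|\leq2|m_i-u_i|$. Hence
\begin{align*}
\E\|\Sigma-\diag(d)\|_F^2&=2\Delta''+2\sum_i\E\,d_i(d_i-\Sigma_{ii})\\
&\leq2\Delta''+4\sqrt{2n\Delta'}\leq2\Delta''+2\Delta'/\theta+4\theta n .
\end{align*}
Choose $s_1\in[s_0-\theta,s_0]$ with $\Delta'(s_1)\leq\Delta(s_0)/\theta$. Over
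$[s_1-\theta,s_1]$, the average of $\Delta''$ is at most $\Delta(s_0)/\theta^2$,
and the average of $\Delta'$ is at most $\Delta(s_0)/\theta$. The claim follows
from Lemma~\ref{lm:deficit}.

(b) Let $F(y,k)=-\ln\bPr[K=k|Y_s=y]$ and $m^K=\E[X|Y_s,K]$. Bayes' formula gives
$\partial_iF(Y_s,K)=-\sqrt s\,(m_i^K-m_i)$. Integrating by parts given $X$,
$$-\E\,[X_iZ_iF(Y_s,K)]=\sqrt s\;\E\,X_i(m_i^K-m_i)=\sqrt s\;\E(m_i^K-m_i)^2 .$$
Sum over $i\in I$ and apply the Cauchy--Schwarz inequality to get
$$\sqrt s\;\E\|m_I^K-m_I\|^2\leq\sqrt{|I|\;\E F^2}.$$
Since $K$ has at most $4^\nu$ values, $\bPr[F>\nu\ln4+a]\leq e^{-a}$ for
$a\geq0$. As $F\geq0$, it follows that
$\sqrt{\E F^2}\leq\nu\ln4+\sqrt2\leq3\nu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:value}]
Condition on $X$. The function $y\mapsto V(y)-\ip yX$ is $2\sqrt n$-Lipschitz. At
$Y_{s_0}$ it vanishes with probability at least $1/2$, and it has variance at
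most $4n$ by the Gaussian Poincar\'e inequality. Its mean there is thus at most
$\sqrt{8n}$. Finally, $\|Y_s-Y_{s_0}\|=(\sqrt{s_0}-\sqrt s)\sqrt n$.
\end{proof}

\begin{remark}\em
\begin{itemize}
\item[I)] For fixed $D$, a power of $1/\eps$ is the right order for $\nu$. A
random linear code of length $O(\eps^{-2})$, represented by a single trellis,
is $\eps$-good with $\nu=O(\eps^{-2})$. We do not determine the best exponent.
\item[II)] The proof uses small continuous perturbations of the received
vector, and we do not prove the theorem for the BSC. The theorem also does not
cover components which share untransmitted bits, as in serial concatenation,
or arbitrary extended formulations.
\end{itemize}
\end{remark}

\section{Merging redundant parity checks}\label{sc:merge}

We now allow arbitrarily many components. For $t\geq1$, define
$$P_t(Q)=\bigcap_{Q'}\conv(Q'),$$
where $Q'$ ranges over all linear codes $Q\subset Q'\subset\F_2^n$ of codimension
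at most $t$. Thus $P_1(Q)$ is the polytope of all redundant checks studied
in~\cite{BA15,BAF15}. In general, $P_t(Q)$ is at least as tight as the LP of any
Tanner representation of $Q$ whose local codes have at most $t$ checks each,
whatever their lengths.

Let $C_t$ be the supremum of the rates $R$ for which there are linear codes of
rate at least $R$, with lengths tending to infinity, on which the $P_t$-LP
decoder succeeds with probability tending to one.

\begin{theorem}\label{th:merge}
On every MSB channel of positive capacity, for all $t\geq1$,
$$\Omega\left(\frac1{(t\ln 2t)^3}\right)\leq C-C_t\leq O\left(\sqrt{\frac{\ln 2t}{t}}\right).$$
On every Gaussian channel, the same upper bound holds, and
$C-C_t\geq t^{-3-o(1)}$ as $t\to\infty$.
\end{theorem}

The upper bound is proved in Section~\ref{sc:upper}. For the lower bound,
recall that when the decoder succeeds, $\vl$ has a {\em dual witness}: it is a
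nonnegative combination of normals of inequalities tight at $\vzero$. We show
that, near capacity, very few of these normals suffice to approximate $\vl$.
Let $\suc$ be the indicator of success.

\begin{lemma}\label{lm:sparse}
{\em (Sparse approximate dual witnesses)} Fix an MSB or Gaussian channel and
$\delta>0$. Let $(Q,P)$ be $\eps$-good, where $\eps$ is sufficiently small and
$P$ is given by a finite list of inequalities. Put $\tau=\eps^{1/3}$, and let $b$
satisfy $\bPr[|\gamma|>b]\leq\tau$.

Then there are, jointly distributed with $\vl$, a set $S$ of listed inequalities
of the form $\ip{w_k}x\geq0$ and a nonnegative combination $w$ of their normals
such that
$$\E\,\suc\|w-\vl\|^2\leq\delta n,\qquad
\E|S|=O\big(e^{2b}\tau\ln(2/\tau)\big)\,n .$$
The hidden constant may depend on $\delta$.
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem \ref{th:merge}]
Let $\eps>C-C_t$ be small. Then there are $\eps$-good pairs $(Q,P_t(Q))$ with
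arbitrarily large $n$. Describe $P_t(Q)$ by listing defining inequalities of
each $\conv(Q')$.

Suppose that $\ip{w_k}x\geq0$ is valid on $Q'$. Any $t+1$ coordinates contain the
support of a nonzero word of $Q'$. Hence $w_k$ has at most $t$ negative entries,
and the vector $w$ of Lemma~\ref{lm:sparse} has at most $t|S|$ negative entries.

By (\ref{eq:sym}), there is $a>0$ with $p:=\bPr[\gamma\leq-a]>0$. On success,
$$|\{i:\gamma_i\leq-a\}|\leq t|S|+\|w-\vl\|^2/a^2 .$$
The left side, multiplied by $\suc$, has expectation at least $pn/2-\sqrt n$.
Taking $\delta=pa^2/4$ and $n$ large, we get
$$t\,e^{2b}\tau\ln(2/\tau)=\Omega(1).$$
On an MSB channel we can take $b$ constant, so $\tau=\Omega(1/(t\ln2t))$. On a
Gaussian channel we can take $b=O(\sqrt{\ln(2/\tau)})$, so
$\tau\geq t^{-1-o(1)}$. Recall that $\eps=\tau^3$.
\end{proof}

As in~\cite{BAF15}, the proof of Lemma~\ref{lm:sparse} rests on a small
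distortion of the channel. Ours erases a few outputs and, in exchange, supplies
a weak Gaussian observation of every bit.

Let $\lambda=X\circ\vl$ be the received LLR vector, where $\vl\sim\mu^n$ is
independent of $X$. Let the $B_i$ be independent bits, each equal to $0$ with
probability $r$. The {\em $(r,s)$-distortion} outputs $(B_i,B_i\lambda_i,G_i)_i$,
where $G=\sqrt sX+Z$. Let $m$ be the posterior mean of $X$ given this output,
and let
$$u_i=\tanh(B_i\lambda_i/2+\sqrt s\,G_i)$$
be its counterpart for uncoded transmission.

\begin{lemma}\label{lm:distort}
For each MSB or Gaussian channel there is a constant $J$ with the following
property. If $(Q,P)$ is $\eps$-good and $0<\tau\leq1/(2J)$, then for some
$\theta\in[\tau,2\tau]$ the $(J\theta,\theta)$-distortion satisfies
$\E\|m-u\|^2=O(\eps n/\tau)$.
\end{lemma}

\begin{proof}
Let $\Delta(r,s)$ be the deficit on the $(r,s)$-distortion, and put
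$A=\E\|m-u\|^2$. Apply (\ref{eq:immse}) conditionally on the unerased LLRs. As in
(\ref{eq:derivs}), this gives $\partial_s\Delta=A/2$.

Let $O_i$ be the output with $(B_i,B_i\lambda_i)$ omitted. Put
$m_i^0=\E[X_i|O_i]$ and $u_i^0=\tanh(\sqrt s\,G_i)$. Denote by $p_a$ the law of the
received LLR when the $\pm1$ input has mean $a$. The mutual information between
$X$ and the output is affine in each coordinate's erasure probability. So minus
its derivative in $r$ is
$$\sum_iI(X_i;\lambda_i|O_i)=\sum_i\E\ln\frac{dp_{X_i}}{dp_{m_i^0}}(\lambda_i).$$
By symmetry, the corresponding quantity for uncoded transmission is the same
expectation with $u_i^0$ in place of $m_i^0$. Subtracting and using Pinsker's
inequality,
$$-\partial_r\Delta=\sum_i\E\,{\rm KL}(p_{m_i^0}\|p_{u_i^0})
\geq\frac{\beta^2}2\,\E\|m^0-u^0\|^2,$$
where $\beta>0$ is the total variation distance between $p_1$ and $p_{-1}$.

The values $m_i$ and $u_i$ result from $m_i^0$ and $u_i^0$ by the same Bayes
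update, which is $e^{|\gamma_i|}$-Lipschitz. Since $\gamma_i$ is independent of
$O_i$, we get $A\leq\Lambda\,\E\|m^0-u^0\|^2$, where
$\Lambda=\E e^{2|\gamma|}<\infty$.

With $J=3\Lambda/\beta^2$, we obtain
$\frac{d}{d\theta}\Delta(J\theta,\theta)\leq-A$. Deficits are nonnegative, so the
integral of $A$ over $\theta\in[0,2\tau]$ is at most $\Delta(0,0)$. This is
$O(\eps n)$ by Lemma~\ref{lm:deficit}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:sparse}]
Use the distortion given by Lemma~\ref{lm:distort}, and reflect so that the
transmitted word becomes $\vzero$. That is, put
$$x=(\vone-X\circ m)/2,\qquad g=X\circ Z,\qquad f(z)=1/(1+e^z).$$
By linearity of the code, $x\in\conv(Q)$. The vector $g$ is standard Gaussian and
independent of $(X,\vl,B)$, and
$$(1-X_iu_i)/2=f(B_i\gamma_i+2\theta+2\sqrt\theta\,g_i).$$
Linearize this expression in $g_i$ by setting
$$d_i=-f'(B_i\gamma_i)\geq\tfrac14e^{-|\gamma_i|},\qquad
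\hat x_i=f(B_i\gamma_i)-2\sqrt\theta\,d_ig_i .$$
Both $f'$ and $f''$ are bounded, so the linearization error is
$O(\theta(1+g_i^2))$ in coordinate $i$.

By (\ref{eq:sym}), $\E\gamma f(\gamma)=0$. Hence the independent variables
$\gamma_i\hat x_i$ have mean $O(\theta)$ and bounded variance. Using
$\eps=\tau^3$ and $\sqrt n\leq\tau n$, we obtain
\begin{equation}\label{eq:profile}
\E\|x-\hat x\|^2=O(\tau^2n),\qquad\E|\ip{\vl}{\hat x}|=O(\tau n).
\end{equation}

On failure, set $S=\emptyset$ and $\rho=w=\vzero$. On success, LP duality and
Carath\'eodory's theorem place $\vl$ in a cone $\cal K$ generated by linearly
independent normals $w_k$ of listed inequalities tight at $\vzero$. Choose these
normals as a function of $\vl$ alone. Let $\eta=L\tau$, where $L\geq1$ is a large
constant. Let $\rho$ be the Euclidean projection of $\eta\vl-\hat x$ onto
$\cal K$. Let $S$ index the generators with positive coefficient in $\rho$, and
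put $w=\rho/\eta$.

We first show that $w$ is close to $\vl$. Since $\eta\vl\in\cal K$ and
$\ip x\rho\geq0$, the projection inequality gives
$$\|\eta\vl-\rho\|^2\leq\ip{\hat x}{\eta\vl-\rho}
\leq\eta\ip{\hat x}{\vl}+\|x-\hat x\|\big(\eta\|\vl\|+\|\eta\vl-\rho\|\big).$$
Therefore
$$\|\eta\vl-\rho\|^2\leq2\eta|\ip{\hat x}{\vl}|+2\eta\|x-\hat x\|\|\vl\|+\|x-\hat x\|^2 .$$
By (\ref{eq:profile}), $\E\,\suc\|w-\vl\|^2=O(n/L)$. Fix $L$ so that this is at most
$\delta n$. It follows also that $\E\|\rho\|^2=O(\tau^2n)$.

To bound $|S|$, we use the degrees-of-freedom formula for projections onto
cones (cf.~\cite{MW00}). Let $\Pi_S$ be the orthogonal projection onto the span
of $\{w_k:k\in S\}$. Projection onto $\cal K$ is Lipschitz, and it agrees with
$\Pi_S$ on the convex region of points which yield the set $S$. Its Jacobian is
thus $\Pi_S$ almost everywhere. Integrating by parts in $g$, given $(\vl,B)$,
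\begin{equation}\label{eq:df}
\E\ip g\rho=2\sqrt\theta\;\E\tr\big(\Pi_S\diag(d)\big)
\geq\tfrac12\sqrt\tau\,e^{-b}\big(\E|S|-\tau n\big).
\end{equation}
For the inequality, note that the diagonal entries of $\Pi_S$ lie in $[0,1]$ and
sum to $|S|$, and that on average at most $\tau n$ coordinates have
$|\gamma_i|>b$.

On the other hand, $\ip g\rho\leq\|\Pi_Sg\|\|\rho\|$. For a fixed subset $S'$ of the
at most $n$ generators, $\E\exp(\|\Pi_{S'}g\|^2/4)=2^{|S'|/2}$. Hence
$$\E\sum_{S'}(\tau/\sqrt2)^{|S'|}\exp(\|\Pi_{S'}g\|^2/4)\leq(1+\tau)^n .$$
Keeping only the term $S'=S$ and applying Jensen's inequality gives
$$\E\|\Pi_Sg\|^2\leq4\ln(2/\tau)\,\E|S|+4\tau n.$$
Write $\sigma=\E|S|/n$. By (\ref{eq:df}) and the Cauchy--Schwarz inequality,
$$\sigma-\tau\leq O\Big(e^b\sqrt{\tau\,(\sigma\ln(2/\tau)+\tau)}\Big).$$
Thus either $\sigma\leq2\tau$ or $\sigma=O(e^{2b}\tau\ln(2/\tau))$.
\end{proof}

\subsection{Codes with a polynomially small gap}\label{sc:upper}

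The construction is a quantitative variant of the approach of Feldman and
Stein~\cite{FS05}. Short inner codes correct most blocks with LP excess $\xi$,
meaning that they succeed even after $\xi$ is subtracted from each LLR. An
expander then uses this excess to repair the other blocks. The expander estimate
is a quantitative form of the asymptotic strength of~\cite{BA15}. We prove it by
the sorting argument of Berinde et al.~\cite{BGIKS08}.

\begin{proof}[Proof of the upper bound in Theorem \ref{th:merge}]
Let $\eps$ be small. With $c_2$ and then $c_3$ sufficiently large constants, set
$$\xi=\frac\eps8,\quad q=\Big\lceil\frac{c_2}{\eps}\ln\frac1\eps\Big\rceil,\quad
h=\lceil q/\xi\rceil,\quad\alpha=\frac1{16q^2h^2},\quad
\ell=\Big\lceil\frac{c_3}{\eps^2}\ln\frac1\eps\Big\rceil .$$
Let $n\to\infty$ through multiples of $h\ell$. It suffices to show that
$C_\ell\geq C-\eps$.

{\em Inner code.} Put $H=\ln2-C$. Take a code of length $\ell$ defined by
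$\lceil\ell(H+3\xi)/\ln2\rceil$ uniformly random checks. Call a block of LLRs
{\em bad} if some codeword $z$ has $\ip{\vl-\xi\vone}z<0$. The number of vectors
$z\in\{0,1\}^\ell$ satisfying this inequality is at most
$$\prod_i(1+e^{\xi-\gamma_i})\leq\exp\Big(\xi\ell+\sum_i\ln(1+e^{-\gamma_i})\Big).$$
The summands are independent and nonnegative, have mean $H$, and their
exponentials have mean $2$. By Bernstein's inequality, their sum exceeds
$\ell(H+\xi)$ with probability $e^{-\Omega(\xi^2\ell)}$. Each nonzero $z$ is a
codeword with probability at most $e^{-\ell(H+3\xi)}$. So for some inner code, a
block is bad with probability at most
$e^{-\Omega(\xi^2\ell)}+e^{-\xi\ell}\leq\alpha/4$. Impose this code on $n/\ell$
disjoint blocks.

{\em Outer checks.} Take $q$ independent random partitions of the coordinates
into groups of size $h$, and impose a parity check on each group. The resulting
code $Q$ has rate at least $C-3\xi-1/\ell-q/h\geq C-\eps$.

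For a set $U$ of $u\leq\alpha n$ coordinates, expose its $qu$ incidences with the
checks one at a time. Call an incidence a {\em collision} if its check has
already been met. This has conditional probability at most $uh/n$. The
probability that some $U$ of size $u$ has at least $2u$ collisions is at most
$$\binom nu\binom{qu}{2u}\Big(\frac{uh}n\Big)^{2u}
\leq\Big(\frac{e^3q^2h^2u}{4n}\Big)^u\leq3^{-u}.$$
These bounds sum to less than one. Fix partitions for which every such $U$ has
at most $2|U|$ collisions. The number of collisions does not depend on the order
of exposure.

{\em Pseudocodewords are spread out.} Let $x\in P_\ell(Q)$ and write
$x(U)=\sum_{i\in U}x_i$. We claim that for all $j\geq0$,
\begin{equation}\label{eq:spread}
|U|\leq n_j:=\frac{\alpha n}{2(qh)^j}\quad\Longrightarrow\quad
x(U)\leq(8/q)^{j+1}\|x\|_1 .
\end{equation}
Let $U$ consist of the $u\leq\alpha n/2$ largest coordinates of $x$, in decreasing
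order. Let $U^+$ be the union of the groups meeting $U$. For $i\in U$, let $b_i$
count the checks of $i$ which contain an earlier element of $U$. For
$i\in U^+\setminus U$, let $b_i$ count the checks of $i$ which meet $U$.

In a parity check, each entry of $x$ is at most the sum of the others. Apply this
to the first element of $U$ in each check meeting $U$, and add the inequalities:
$$q\,x(U)\leq2\sum_{i\in U}b_ix_i+\sum_{i\in U^+\setminus U}b_ix_i .$$
Over the first $k$ elements of $U$, the $b_i$ sum to at most $2k$. Summation by
parts gives $\sum_{i\in U}b_ix_i\leq2x(U)$.

Split $U^+\setminus U$, in decreasing order, into sets $V_1,V_2,\ldots$ of size $u$,
the last possibly smaller, and put $V_0=U$. The collision bound for $U\cup V_k$
gives $\sum_{i\in V_k}b_i\leq4u$. Also $x_i\leq x(V_{k-1})/u$ for $i\in V_k$. So
$\sum_{i\in U^+\setminus U}b_ix_i\leq4x(U^+)$.

Hence $(q-4)x(U)\leq4x(U^+)$, which gives $x(U)\leq(8/q)x(U^+)$. Since
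$|U^+|\leq qhu$, iterating proves (\ref{eq:spread}).

{\em Decoding.} Let $U_0$ be the union of the bad blocks. For $j\geq1$, let
$$a_j=\ln\big(2(2qh)^j/\alpha\big),\qquad U_j=\{i:\gamma_i<-a_j\}.$$
By (\ref{eq:sym}), $\bPr[\gamma<-a]\leq e^{-a}$, so $\E|U_j|\leq2^{-j}n_j$. For each
fixed $j\geq0$, $\bPr[|U_j|>n_j]$ tends to zero by the law of large numbers. It is
also at most $2^{-j}$ by Markov's inequality. Thus, with probability tending to
one, $|U_j|\leq n_j$ for all $j$.

Blocks which are not bad contribute nonnegatively to $\ip{\vl-\xi\vone}x$. On the
above event, (\ref{eq:spread}) therefore gives, for all $x\in P_\ell(Q)$,
$$\ip{\vl}x\geq\xi\|x\|_1-(\xi+a_1)\,x(U_0)-\ln(2qh)\sum_{j\geq1}x(U_j)
\geq\Big(\xi-O\Big(\frac{\ln q}q\Big)\Big)\|x\|_1 .$$
For $c_2$ large, this is positive for every nonzero $x$, so the decoder succeeds.
\end{proof}

Finiteness of the LLRs is essential for the lower bound in
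Theorem~\ref{th:merge}. On the erasure channel there are no negative LLRs, and
the polytope of all redundant checks already gives maximum likelihood decoding.

\end{document}
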